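\documentclass[final,1p,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\begin{frontmatter}

\title{Triple screening and a second Péclet threshold in VPINN training for coupled convection-diffusion-reaction systems}
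\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The double screening theorem of Kouma and Bomisso describes the tangent kernel Gram matrix of a variational physics-informed neural network when some components of a system are strongly convected. In a single-frequency model, it states that the coupling to these components disappears from the limiting Schur complement. We remove the frequency model. For the boundary value problem itself, we obtain an asymptotic formula for the Schur complement at any positive shift. It holds along every joint limit of the convection strength $b$ and the test mesh size $h$, in every dimension, and for infinitely wide $\tanh$ networks of every depth. It gives a necessary and sufficient condition for double screening. When $b$ is at most polynomial in $1/h$, the streamline averages of the coupling survive and produce a third screening, which we compute. For one hidden layer on an interval, the transition between the two limits occurs at $\log b=h^{-2/5+o(1)}$. Unless the source satisfies a compatibility condition, linearized training then stays near an explicit wrong solution for a superpolynomial time. On the interval, at fixed cell Péclet number, gradient descent needs $\exp(b^{2/5+o(1)})$ iterations to leave this plateau. A vanishing weight on the convective residuals restores double screening and removes the plateau.
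\end{abstract}

\begin{keyword}
physics-informed neural networks \sep neural tangent kernel \sep dominant convection \sep Schur complement \sep first integrals
\end{keyword}

\end{frontmatter}

\section{Introduction}

A variational physics-informed neural network (VPINN) is trained on the residual of a partial differential equation, tested against finitely many functions \cite{kharazmi}. In the neural tangent kernel regime \cite{jacot}, the tested residuals satisfy $\dot r=-Gr$ for a Gram matrix $G$. The effect of strong convection on training is therefore a question about $G$.

Earlier work bears on this question from two sides. On the side of training, the tangent kernel explains the imbalance between loss terms \cite{wang}, and its spectral radius grows with the coupling strength of a system \cite{park}. Positivity criteria covering weak-form constraints are given in \cite{lyu}. For scalar boundary layers, the kernel on a fixed collocation set is studied in \cite{yu}, and failures of training are reported in \cite{nayak}. On the side of the equation, large drift limits are governed by the first integrals of the flow \cite{bhn,sznitman}. It is also known that an unresolved outflow layer can pollute a least squares approximation far from the boundary \cite{cdw,stevenson,bacuta}. Both ideas are used below. The first integrals that matter here lie in $L^2$ and do not satisfy the boundary condition.

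The closest work is that of Kouma and Bomisso \cite{KB}. They split the components of a system into a convected group $C$ and a diffusive group $D$. Assuming a translation invariant kernel and test functions localized at one frequency, they replace $G$ by $\widehat G=\widehat A\widehat K\widehat A^{*}$ with $\widehat A=S+ib\xi P$. Their double screening theorem \cite[Theorem~3.1]{KB} reads
\begin{equation}\label{eq:KB}
\widehat G/\widehat G_{CC}=S_{DD}\,(\widehat K/\widehat K_{CC})\,S_{DD}^{*}+O(b^{-1}).
\end{equation}
It leads to a training cost of order $\Pe^2$, where the Péclet number $\Pe$ is proportional to $b$. As they point out, the kernel of an actual network is not translation invariant. Their discrete theorem \cite[Theorem~4.2]{KB} avoids that assumption, but it keeps the test functions fixed and expresses the limit through the Jacobian only. This leaves three questions.
\begin{enumerate}[label=\textup{(Q\arabic*)},leftmargin=3em]
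\item What replaces \eqref{eq:KB} for the boundary value problem and the true kernel?
\item For a given test mesh, at which Péclet numbers is double screening valid?
\item What happens to training outside this range, and how can it be corrected?
\end{enumerate}
We answer them as follows.
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3em]
\item Theorem~\ref{thm:main} gives one formula for all joint limits $h\to0$, $b\to\infty$, and characterizes those in which double screening holds. If $b\le h^{-k}$ for some $k$, the limit contains a third Schur complement, taken with respect to the streamline averages of the coupling. Proposition~\ref{prop:bound} recovers \eqref{eq:KB} with an explicit relative error.
\item For one hidden $\tanh$ layer on an interval, double screening sets in when $\log b$ reaches $h^{-2/5}$, up to a logarithmic factor (Theorem~\ref{thm:threshold}).
\item Training reaches a plateau at an explicit function, which in general is not the solution (Theorem~\ref{thm:plateau}). On the interval with $bh$ fixed, the cost of leaving it is $\exp(\Pe^{2/5+o(1)})$ (Theorem~\ref{thm:escape}). The selective weighting of \cite{KB} removes the plateau (Proposition~\ref{prop:weight}).
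\end{enumerate}
Like \cite{KB}, we work in the tangent kernel regime. The statements of \cite{KB} concern fixed matrices and are not contradicted here.

Section~\ref{sec:frame} sets up the problem. Sections~\ref{sec:mech}, \ref{sec:onset} and \ref{sec:optim} treat the three questions in turn.

\section{Framework}\label{sec:frame}

\subsection{Notation}

The components are partitioned as $\{1,\dots,n\}=C\,\dot\cup\,D$, with $|C|=m$ and $1\le m<n$. The matrix $P$ projects onto $C$. Unlabelled norms are $L^2$, Euclidean or operator norms, and $\preceq$ is the Loewner order. Limits are taken along arbitrary sequences of parameters, whose index is omitted. The constants $c$, and those implied by $\lesssim$, do not depend on these parameters. Operators converge in norm unless stated otherwise. We often use that $\norm{XK}\to0$ when $K$ is compact and the uniformly bounded operators $X$ tend to zero pointwise on $\range K$.

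\subsection{The coupled system}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $E=\operatorname{diag}(\varepsilon_i)\succ0$, $H\in\R^{n\times n}$ symmetric positive semidefinite, and $\beta\in\R^d$ a unit vector. We write $\partial_\beta=\beta\cdot\nabla$ and consider
\[
\cA_bu=Su+b\,\partial_\beta Pu=f\quad\text{in }Q,\qquad u=0\quad\text{on }\Gamma.
\]
For the steady problem, $Q=\Omega$, $S=-E\Delta+H$ and $\Gamma=\partial\Omega$. For the evolution problem, $Q=\Omega\times(0,\tau_0)$, $S=\partial_\tau-E\Delta+H$, and $\Gamma$ is the parabolic boundary. We set $q=\dim Q$.

A \emph{first integral} is a function $\phi\in L^2(Q)^m$ with $\partial_\beta\phi=0$ in the sense of distributions. The orthogonal projector onto the first integrals is denoted by $P_0$. It averages a function over each maximal segment of direction $\beta$ in $Q$.

\subsection{Test functions}

Let $\psi$ be the tensor product cubic B-spline supported in $[0,4]^q$. Its integer translates are nonnegative, linearly independent, and sum to one. The test functions are the $v_j=h^{-q/2}\psi(\cdot/h-j)$, $j\in\mathbb Z^q$, whose support is contained in the open set $Q$. We set $T\varphi=(\ip{\varphi}{v_j})_j$, and apply $T$ componentwise. The next lemma contains a sampling inequality of the kind proved for point values in \cite{nww}.

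\begin{lemma}[\textbf{Test functions}]\label{lem:test}
One has $\norm T\le1$, and $T^*T\to I$ pointwise in $L^2(Q)$ as $h\to0$. For each $k\ge1$ and all small $h$,
\begin{equation}\label{eq:sampling}
\norm\varphi\le c_k\bigl(\norm{T\varphi}+h^k\norm\varphi_{H^k(Q)}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Summing $\ip{\varphi}{v_j}^2\le\int\varphi^2\psi(\cdot/h-j)$ gives $\norm T\le1$. If $\varphi$ is continuous with compact support and $h$ is small, $T^*T\varphi$ is an average of $\varphi$ at scale $h$ and converges uniformly to $\varphi$. Density gives the second claim.

For a polynomial $p$ of degree less than $k$, the map $j\mapsto\int p\,\psi(\cdot-j)$ is a polynomial with the same leading terms. Its values on $\mathcal I=\{0,\dots,k-1\}^q$ therefore determine $p$. By the Bramble--Hilbert lemma, on any ball $\mathcal B$ containing the corresponding supports,
\[
\norm\varphi_{L^2(\mathcal B)}^2\le c_{\mathcal B,k}\Bigl(\sum_{j\in\mathcal I}\ip{\varphi}{\psi(\cdot-j)}^2+|\varphi|_{H^k(\mathcal B)}^2\Bigr).
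\]
By the interior cone condition, $Q$ is covered by balls of radius $c_kh$ centred at points $hj_0$ such that all $v_j$ with $j\in j_0+\mathcal I$ are test functions. These balls have bounded overlap. Rescale the inequality, apply it to an $H^k(\R^q)$ extension of $\varphi$, and sum.
\end{proof}

\subsection{Network and tangent kernel}

Let $\Theta$ be the matrix tangent kernel, $\cK$ its integral operator and $\cH$ its reproducing kernel Hilbert space. Set $\cH_\sharp=\{u\in\cH:u_C=0\}$.

\begin{assumption}\label{hyp}
The space $\cH$ embeds continuously in $H^k(Q)^n$ for every $k$, and its elements vanish on $\Gamma$. Its closure in $H^1(Q)^n$ contains $C_c^\infty(Q)^n$, and $\{u_D:u\in\cH_\sharp\}$ is dense in $L^2(Q)^{n-m}$.
\end{assumption}

This assumption is in force throughout. It allows correlated outputs and does not require translation invariance. We check it for the network of \cite{KB}, which has $L\ge1$ hidden layers, activation $\sigma=\tanh$, and standard normal weights and biases. Its output is multiplied by a function $g\in C^\infty(\R^q)$, positive in $Q$ and zero on $\Gamma$. By \cite{jacot}, the limit kernel is $\Theta(z,z')=g(z)g(z')\vartheta(z,z')I_n$ with $\vartheta=\vartheta_{L+1}$, where
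\begin{gather*}
\vartheta_1=\Lambda_1=1+z\cdot z'/q,\qquad \vartheta_{l+1}=\Lambda_{l+1}+\dot\Lambda_{l+1}\vartheta_l,\\
\Lambda_{l+1}=1+\E[\sigma(X)\sigma(X')],\qquad \dot\Lambda_{l+1}=\E[\sigma'(X)\sigma'(X')].
\end{gather*}
Here $X,X'$ are the values at $z,z'$ of a centred Gaussian process with covariance $\Lambda_l$. Thus $\cH=(g\,\cH(\vartheta))^n$, where $\cH(\vartheta)$ is the space of the scalar kernel.

\begin{lemma}[\textbf{Fully connected networks}]\label{lem:net}
This kernel satisfies Assumption~\ref{hyp}. For the steady problem on $(0,1)^d$ with $g=\prod_ix_i(1-x_i)$, the set $\{S_{DD}u_D:u\in\cH_\sharp\}$ is moreover dense in $L^2(\Omega)^{n-m}$.
\end{lemma}

\begin{proof}
A derivative of $\E\Psi(X,X')$ with respect to the covariance is an expectation of derivatives of $\Psi$. All derivatives of $\sigma$ are bounded. Adding $\epsilon I$ to the covariance and letting $\epsilon\to0$, we see by induction that all the kernels above are $C^\infty$. This gives the embeddings \cite[Corollary~4.36]{steinwart}.

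We show that $\cH(\vartheta)$ is dense in $C^\infty(\R^q)$, by a classical argument \cite{pinkus}. The kernel $\vartheta$ dominates $\Lambda_2\prod_{l=3}^{L+1}\dot\Lambda_l$. Hence $\cH(\vartheta)\supset p\,\cH(\Lambda_2)$, where $p=\prod_{l=3}^{L+1}\dot\Lambda_l(\cdot,0)$ is smooth and positive. Let $\mu$ be a compactly supported distribution annihilating $\cH(\vartheta)$. Then $p\mu$ annihilates $\cH(\Lambda_2)$, and so it annihilates $\sigma(a\cdot z+s)$ for all $(a,s)$. Differentiate at $a=0$. Since $\sigma$ is not a polynomial, all moments of $p\mu$ vanish, and $\mu=0$.

The closure of $g\,\cH(\vartheta)$ in $H^2(Q)$ thus contains $g\,C^\infty(\R^q)\supset C_c^\infty(Q)$. On the cube it also contains the Dirichlet eigenfunctions. The operator $S_{DD}$ maps their vector-valued span onto itself.
\end{proof}

\subsection{The Gram matrix and its Schur complements}

Define compact operators from $\cH$ to $L^2$ by
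\[
Bu=\partial_\beta u_C,\qquad S_Cu=(Su)_C,\qquad S_Du=(Su)_D.
\]
Let $\Pi$ be the orthogonal projector of $\cH$ onto $\cH_\sharp$, and $\Pi^\perp=I-\Pi$. We have
\begin{equation}\label{eq:B}
\norm{u_C}\lesssim\norm{Bu},\qquad \ker B=\cH_\sharp,\qquad \overline{\range B}=\ker P_0 .
\end{equation}
The first two facts follow by integration along streamlines. For the third, Assumption~\ref{hyp} shows that $\overline{\range B}$ contains $\partial_\beta C_c^\infty(Q)^m$, whose closure is $\ker P_0$. Conversely, $u_C$ belongs to $H_0^1(Q)^m$, after a cutoff in time in the evolution case, and this cutoff commutes with $\partial_\beta$.

The restrictions of $S_C$ and $S_D$ to $\cH_\sharp$ are
\[
Uu=H_{CD}u_D,\qquad Vu=S_{DD}u_D .
\]
The operator $V$ is injective by the energy estimate. Let $\cK_\sharp=\iota\iota^*$, where $\iota:\cH_\sharp\to L^2$ is the map $u\mapsto u_D$. The projection theorem gives $\ip{\cK_\sharp y}{y}=\inf_x\ip{\cK(x,y)}{(x,y)}$. So $\cK_\sharp$ is the Schur complement $\cK/\cK_{CC}$ in the sense of \cite{anderson}, and the double screening limit \eqref{eq:KB} corresponds to
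\[
L_\infty=VV^*=S_{DD}\,\cK_\sharp\,S_{DD}^*.
\]
Products ending in $S_{DD}^*$ are defined on $C_c^\infty$ and extended by continuity.

We allow a weight $w\in(0,1]$ on the convective residuals. The usual loss has $w=1$. The Gram matrix is $G=JJ^*$, where $J$ has the block rows
\[
J_C=wT(bB+S_C),\qquad J_D=TS_D .
\]
It is positive definite, because a compactly supported spline $v$ with $\cA_b^*v=0$ vanishes by the energy estimate. Set $G_2=TBB^*T^*$ and $s_h=\lambda_{\min}(G_2)^{1/2}$. Then $s_h>0$, because no nonzero first integral has compact support. For $\lambda\ge0$, define
\begin{equation}\label{eq:Sigma}
\Sigma(\lambda)=G_{DD}-G_{DC}(G_{CC}+\lambda)^{-1}G_{CD}.
\end{equation}
Thus $\Sigma(0)=G/G_{CC}$. The positive shifts determine the dynamics, since $(\lambda+\Sigma(\lambda))^{-1}$ is the Laplace transform of the diffusive block of $e^{-tG}$. In the frequency model the shift changes \eqref{eq:Sigma} by $O(b^{-2})$, so \eqref{eq:KB} is the same statement for every $\lambda$. To compare different meshes, we regard $\Sigma(\lambda)$ as the operator $T^*\Sigma(\lambda)T$ on $L^2(Q)^{n-m}$.

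\section{The mechanism: triple screening}\label{sec:mech}

\subsection{The screening theorem}

\begin{theorem}[\textbf{Screening for the boundary value problem}]\label{thm:main}
Fix $\lambda>0$. Let $h\to0$ and $wb\to\infty$ in any manner, and set
\[
W=w^2\,T^*(\lambda+w^2b^2G_2)^{-1}T .
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item In all cases,
\[
\norm{T^*\Sigma(\lambda)T-V(I+U^*WU)^{-1}V^*}\to0 .
\]
\item One has $T^*\Sigma(\lambda)T\to L_\infty$ if and only if $\ip{W\phi}{\phi}\to0$ for every first integral $\phi$ with values in $\range H_{CD}$. This holds if $bs_h\to\infty$, and also if $w\to0$.
\item If $w=1$ and $bh^k$ is bounded for some $k$, then
\begin{equation}\label{eq:triple}
T^*\Sigma(\lambda)T\to L(\lambda):=V(I+\lambda^{-1}U^*P_0U)^{-1}V^* .
\end{equation}
This limit differs from $L_\infty$ whenever $H_{CD}\ne0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Write $\overline H=P_0H_{CD}$ for the coupling averaged along streamlines. The Woodbury identity gives
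\[
L(\lambda)=S_{DD}\Bigl(\cK_\sharp-\cK_\sharp\overline H^{*}\bigl(\lambda+\overline H\cK_\sharp\overline H^{*}\bigr)^{-1}\overline H\cK_\sharp\Bigr)S_{DD}^*.
\]
The screened kernel thus undergoes one more Schur complement. This is the third screening. A change of size $1/b$ in $u_C$ can absorb a residual of the form $\partial_\beta u_C$, but the Dirichlet condition forces such a residual to have zero mean on each streamline. The effect is present for diagonal kernels, where the second screening is inactive. It is also present on an interval, where no Dirichlet mode has $\xi=0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $F=wbTB$, so that $J_C=F+wTS_C$.

\emph{Step 1.} Let $x$ be a bounded sequence in $\cH$ such that $\norm{Fx}$ is bounded. We claim that
\begin{equation}\label{eq:first}
S_C\Pi^\perp x\to0,\qquad S_D\Pi^\perp x\to0 .
\end{equation}
Indeed $TBx\to0$. For each fixed $\phi\in L^2(Q)^m$, Lemma~\ref{lem:test} gives
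\[
\ip{Bx}{\phi}=\ip{TBx}{T\phi}+\ip{Bx}{(I-T^*T)\phi}\to0 .
\]
Every weak limit point of $x$ therefore lies in $\ker B=\cH_\sharp$. Hence $\Pi^\perp x\rightharpoonup0$, and \eqref{eq:first} follows by compactness.

\emph{Step 2.} Set $J'=F+wTS_C\Pi$ and
\[
R=(I+\lambda^{-1}J_C^*J_C)^{-1},\qquad R'=(I+\lambda^{-1}J'^*J')^{-1}.
\]
Since $R=I-J_C^*(\lambda+G_{CC})^{-1}J_C$, we have $\Sigma(\lambda)=J_DRJ_D^*$. Take arbitrary sequences $y,y'$ of unit vectors of $\cH$, and put $x=Ry$, $x'=R'y'$. Then
\[
\norm x_\cH^2+\lambda^{-1}\norm{J_Cx}^2=\ip{x}{y}_\cH\le1,
\]
and likewise for $x'$ and $J'$. Step~1 applies to both sequences. So $(J_C-J')x$ and $(J_C-J')x'$ tend to zero, while $J_Cx$ and $J'x'$ are bounded. Consequently
\[
\ip{(R-R')y}{y'}_\cH=\lambda^{-1}\bigl(\ip{J'x}{J'x'}-\ip{J_Cx}{J_Cx'}\bigr)\to0 .
\]
As $y,y'$ are arbitrary, $\norm{R-R'}\to0$. In the same way, \eqref{eq:first} gives $\norm{S_D\Pi^\perp R'}\to0$. Finally $\norm{(T^*T-I)S_D}\to0$ by compactness. Together these give
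\[
\norm{T^*\Sigma(\lambda)T-S_D\Pi R'\Pi S_D^*}\to0 .
\]

\emph{Step 3.} Put $Z=wTU$. Since $F\Pi=0$, we have $J'J'^*=FF^*+ZZ^*$. On $\cH_\sharp$, the Woodbury identity gives
\[
\Pi R'\Pi=I-Z^*(\lambda+FF^*+ZZ^*)^{-1}Z=\bigl(I+Z^*(\lambda+FF^*)^{-1}Z\bigr)^{-1}.
\]
The last operator is $(I+U^*WU)^{-1}$. This proves (i).

\emph{Step 4.} The operator $M=\lambda w^{-2}W$ satisfies $0\preceq M\preceq I$ and
\begin{equation}\label{eq:M}
\ip{M\phi}{\phi}=\min_{x\in\cH}\bigl(\norm{T\phi-Fx}^2+\lambda\norm x_\cH^2\bigr).
\end{equation}
If $\phi=Bx_0$, the choice $x=x_0/(wb)$ shows that this tends to zero. By \eqref{eq:B}, both $M$ and $W$ tend to zero pointwise on $\ker P_0$.

The operator $A=U^*WU$ satisfies $0\preceq A\preceq cI$ with $c=\norm U^2/\lambda$. Hence
\[
(1+c)^{-1}VAV^*\preceq L_\infty-V(I+A)^{-1}V^*\preceq VAV^*.
\]
By (i), convergence to $L_\infty$ is equivalent to $\norm{W^{1/2}UV^*}\to0$. Since $UV^*$ is compact, this means that $\ip{W\phi}{\phi}\to0$ for all $\phi\in\overline{\range UV^*}$. The range of $V^*$ is dense because $V$ is injective. By Assumption~\ref{hyp}, the space in question is therefore $L^2(Q;\range H_{CD})$. It is invariant under $P_0$, and its part in $\ker P_0$ has just been treated. This proves the criterion in (ii). The two sufficient conditions follow from $\norm W\le\min\{(bs_h)^{-2},w^2/\lambda\}$.

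\emph{Step 5.} Assume the conditions of (iii). Let $\phi$ be a first integral and $x$ the minimizer in \eqref{eq:M}. Comparison with $0$ shows that $\norm x_\cH$ and $\norm{Fx}$ are bounded. By \eqref{eq:sampling},
\begin{equation}\label{eq:key}
\norm{bBx}\lesssim\norm{Fx}+bh^k\norm x_\cH\lesssim1 .
\end{equation}
Since $Bx\perp\phi$, it follows that $\ip{Fx}{T\phi}=\ip{bBx}{(T^*T-I)\phi}\to0$. Thus
\[
\ip{M\phi}{\phi}\ge\norm{T\phi}^2-2\ip{Fx}{T\phi}\to\norm\phi^2 .
\]
As $0\preceq M\preceq I$, this gives $M\phi\to\phi$. With Step~4, $W\to\lambda^{-1}P_0$ pointwise. Hence $U^*WU\to\lambda^{-1}U^*P_0U$ in norm, and (i) gives \eqref{eq:triple}. If $H_{CD}\ne0$, a nonzero constant in $\range H_{CD}$ violates the criterion of (ii).
\end{proof}

\subsection{The unshifted Schur complement}

The next bound covers the frequency model and the assembled matrix at once.

\begin{proposition}[\textbf{Relative error of double screening}]\label{prop:bound}
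Let $F_0,F_1,J_D$ be bounded operators from a real or complex Hilbert space to finite-dimensional spaces, with $F_1$ onto. Let $G=JJ^*$, where $J$ has the block rows $J_C=F_0+bF_1$ and $J_D$. Let $\Pi_1$ be the orthogonal projector onto $\ker F_1$. If $\epsilon=b^{-1}\norm{(F_1F_1^*)^{-1/2}F_0}<1$, then $G_{CC}$ is invertible and
\[
-\epsilon\,G_{DD}\preceq G/G_{CC}-J_D\Pi_1J_D^*\preceq\epsilon\,G_{DD}.
\]
\end{proposition}

\begin{proof}
The operator $b^{-1}J_C^*(F_1F_1^*)^{-1/2}$ lies within $\epsilon$ of the isometry $F_1^*(F_1F_1^*)^{-1/2}$, so it is injective. The ranges of $J_C^*$ and $F_1^*$ therefore have the same finite dimension, and each unit vector of the second is within $\epsilon$ of the first. The sine of their largest principal angle is at most $\epsilon$. Hence the projector $\Pi_b$ onto $\ker J_C$ satisfies $\norm{\Pi_b-\Pi_1}\le\epsilon$. It remains to note that $G/G_{CC}=J_D\Pi_bJ_D^*$.
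\end{proof}

For $J=\widehat A\widehat K^{1/2}$, one has $\widehat K^{1/2}\Pi_1\widehat K^{1/2}=\operatorname{diag}(0,\widehat K/\widehat K_{CC})$, and the proposition gives \eqref{eq:KB}. For the boundary value problem, the two regimes of Theorem~\ref{thm:main} remain distinct at $\lambda=0$.

\begin{corollary}[\textbf{Zero shift}]\label{cor:zero}
Let $w=1$, $h\to0$ and $b\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $bs_h\to\infty$, then $T^*(G/G_{CC})T\to L_\infty$.
\item Let $bh^k$ be bounded, and let $\Pi_0$ project $\cH_\sharp$ orthogonally onto $\ker(P_0U)$. For every $y\in L^2(Q)^{n-m}$,
\[
\limsup\,\ip{(G/G_{CC})Ty}{Ty}\le\norm{\Pi_0V^*y}_\cH^2 .
\]
In the steady case, take $y=S_{DD}^{-1}H_{DC}\phi$, where $\phi$ is a first integral with $H_{DC}\phi\ne0$ and $S_{DD}^{-1}$ is the Dirichlet inverse. Then the right-hand side is zero, whereas $\ip{L_\infty y}{y}>0$.
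\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply Proposition~\ref{prop:bound} with $F_1=TB$ and $F_0=TS_C$, so that $\epsilon\le\norm{S_C}/(bs_h)\to0$. Here $\Pi_1-\Pi=\Pi^\perp\Pi_1$, and \eqref{eq:first} gives $\norm{S_D\Pi^\perp\Pi_1}\to0$. Thus $T^*J_D\Pi_1J_D^*T\to VV^*$.

(ii) Use $\Sigma(0)\preceq\Sigma(\lambda)$ and \eqref{eq:triple}, then let $\lambda\to0$ by the spectral theorem. For the stated $y$, integration by parts gives $V^*y=U^*\phi=(P_0U)^*\phi$. This vector is orthogonal to $\ker(P_0U)$, and it is nonzero by Assumption~\ref{hyp}.
\end{proof}

\section{The onset: a second Péclet threshold}\label{sec:onset}

\subsection{Location of the threshold}

By Theorem~\ref{thm:main}, double screening for the unweighted loss of a coupled system requires $b$ to exceed every power of $1/h$. We locate the transition for the architecture of the one-dimensional trainings in \cite{KB}, at infinite width. In this section $Q=(0,1)$, $L=1$, $\sigma=\tanh$, $g(x)=x(1-x)$ and $w=1$.

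\begin{theorem}[\textbf{Second Péclet threshold}]\label{thm:threshold}
There are absolute constants $c_1,c_2>0$ such that, for every $\lambda>0$, as $h\to0$ and $b\to\infty$,
\[
T^*\Sigma(\lambda)T\to
\begin{cases}
L(\lambda)&\text{if }\log b\le c_1h^{-2/5},\\
L_\infty&\text{if }\log b\ge c_2h^{-2/5}\log^{4/5}(1/h).
\end{cases}
\]
\end{theorem}

The proof rests on matching estimates for the cost of a thin layer in the scalar space $\cH_1=g\,\cH(\vartheta)$. For independent standard normal variables $a,s$, the kernel $\vartheta$ has the feature map
\begin{equation}\label{eq:feature}
x\mapsto\bigl(1,\ \sigma(ax+s),\ \sigma'(ax+s),\ x\sigma'(ax+s)\bigr).
\end{equation}

\subsection{Lower bound on the cost of a layer}

Cauchy's estimate gives $|\sigma^{(j)}|\lesssim j!$ on $\R$, and $\E a^{2j}\le2^jj!$. Differentiating \eqref{eq:feature}, we find an absolute constant $c_0$ such that
\[
[y]+[y']+[y'']\lesssim\norm y_{\cH_1},\qquad\text{where}\quad
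[\varphi]=\sup_{j\ge0}\frac{\norm{\varphi^{(j)}}_{L^\infty(0,1)}}{c_0^{\,j}(j!)^{3/2}} .
\]

\begin{lemma}[\textbf{Markov inequality for the kernel}]\label{lem:markov}
There is $c_1>0$ such that, for all integers $k\ge1$, all small $h$ and all $\varphi$ with $[\varphi]<\infty$,
\begin{align}
\norm{\varphi'}&\lesssim k^{5/2}\norm\varphi+e^{-k}[\varphi],\label{eq:markov}\\
\norm\varphi&\lesssim\norm{T\varphi}+\exp(-c_1h^{-2/5})[\varphi].\label{eq:sampling2}
\end{align}
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $\lceil e^3c_0\sqrt k\rceil$ intervals of equal length $\ell$. On each one, let $p$ be a Taylor polynomial of $\varphi$ of degree $k$. Then
\[
|\varphi-p|+|\varphi'-p'|\lesssim k^{3/2}(c_0\ell)^k(k!)^{1/2}[\varphi]\lesssim e^{-2k}[\varphi].
\]
The $L^2$ Markov inequality \cite{hille} states that $\norm{p'}\lesssim k^2\ell^{-1}\norm p$ on an interval of length $\ell$. Summing the squares over the intervals gives \eqref{eq:markov}. Combining it with \eqref{eq:sampling} at order one, we get
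\[
\norm\varphi\lesssim\norm{T\varphi}+hk^{5/2}\norm\varphi+e^{-k}[\varphi].
\]
Take $k=\lceil c_1h^{-2/5}\rceil$, with $c_1$ small enough to absorb the middle term.
\end{proof}

\subsection{Upper bound on the cost of a layer}

We use the representation of Fourier modes as integrals of neurons, which goes back to \cite{irie}. Gaussian windows keep the weights and biases in a range of controlled cost.

\begin{lemma}[\textbf{Cost of polynomials}]\label{lem:poly}
Let $\nu$ be large, and let $p$ be a real polynomial of degree at most $\nu$ with $p(0)=p(1)=0$ and $|p|\le1$ on $[0,1]$. There is $y\in\cH_1$ with
\[
\norm y_{\cH_1}\le\exp(c\nu^{4/5}),\qquad\norm{y-p}_{C^2[0,1]}\le1/\nu .
\]
\end{lemma}

\begin{proof}
Set $k=\lceil(16\nu)^{4/5}\rceil$. By Markov's inequality, the polynomial $p_0=p/(4\nu^2g)$ is bounded by one on $[0,1]$. It suffices to find $N\in\cH(\vartheta)$ of norm at most $e^{ck}$ with $\norm{N-p_0}_{C^2}\lesssim e^{-k/6}$, and to take $y=4\nu^2gN$.

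Let $\chi_{I,\delta}$ be the convolution of the indicator of an interval $I$ with the centred Gaussian density of variance $\delta^2$. It is entire, and the Gaussian tail bound gives
\begin{equation}\label{eq:window}
|\chi_{I,\delta}(z)|\le\exp\frac{(\Imag z)^2-\dist(\Real z,I)^2}{2\delta^2}.
\end{equation}
The same bound holds for $1-\chi_{I,\delta}$, with $\R\setminus I$ in place of $I$.

\emph{Step 1.} Let $\ell=k^{-1/2}$, $I=[-\ell,1+\ell]$ and $\chi=\chi_{I,1/k}$. Bernstein's growth estimate reads
\[
|p_0(z)|\le\exp\bigl(\nu\operatorname{arccosh}(|z|+|z-1|)\bigr)\le\exp\bigl(2\nu\dist(z,[0,1])^{1/2}\bigr).
\]
Suppose that $|\Imag z|\le\ell$ and $\dist(\Real z,I)=\ell r$. Since $\nu\le k^{5/4}/16$ and $2\sqrt{2+r}\le4+r^2/4$,
\[
|p_0(z)\chi(z)|\le\exp\bigl(k/4+k^2(\Imag z)^2/2-kr^2/4\bigr).
\]
Write $p_0\chi=\int\alpha(\xi)e^{i\xi x}\,d\xi$. Computing $\alpha$ on the lines $\Imag z=0,\pm\ell$ gives $|\alpha(\xi)|\lesssim e^{k/4}\min\{1,e^{k/2-\ell|\xi|}\}$. Also $|1-\chi|\le e^{-k/2}$ on $[0,1]$. Hence
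\begin{equation}\label{eq:band}
p_0(x)=\int_{|\xi|\le k^{3/2}}\alpha(\xi)e^{i\xi x}\,d\xi+O(e^{-k/5}),\qquad 0\le x\le1 .
\end{equation}

\emph{Step 2.} Let $\omega=\chi_{[-3\sqrt k,3\sqrt k],1}$ and
\[
m_k=\int_\R\sigma'(s)e^{-iks}\,ds=\frac{\pi k}{\sinh(\pi k/2)}\ge2\pi k\,e^{-\pi k/2}.
\]
We claim that, for real $r$ with $|r|\le\sqrt k$,
\begin{equation}\label{eq:neuron}
\frac1{m_k}\int_\R\sigma'(r+s)e^{-iks}\omega(s)\,ds=e^{ikr}+O(e^{-k}).
\end{equation}
With $1$ in place of $\omega$, there is no error. In the integral containing $1-\omega$, move the contour to $\Imag s=-\pi$. The function $\sigma'$ has period $i\pi$ and $1-\omega$ is bounded in the strip, so the new integral is $O(e^{-\pi k})$. The only pole crossed is the double pole $s=-r-i\pi/2$. By the bound on $1-\chi_{I,\delta}$, we have $|1-\omega|\lesssim e^{-k}$ on the unit disc around it. The residue is therefore $O(ke^{-\pi k/2}e^{-k})$. Division by $m_k$ proves \eqref{eq:neuron}.

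\emph{Step 3.} Define
\[
N(x)=\Real\frac k{m_k}\int_{|a|\le\sqrt k}\int_\R\alpha(ka)\,e^{-iks}\omega(s)\,\sigma'(ax+s)\,ds\,da .
\]
By \eqref{eq:band} and \eqref{eq:neuron}, $|N-p_0|\lesssim e^{-k/5}$ on $[0,1]$. Dividing the integrand by the Gaussian density, we write $N(x)=\E[\Psi(a,s)\sigma'(ax+s)]$. By \eqref{eq:feature} and \eqref{eq:window},
\[
\norm N_{\cH(\vartheta)}^2\le\E\Psi^2\lesssim e^{\pi k+k/2}\int_{|a|\le\sqrt k}e^{a^2/2}\,da\int_\R e^{s^2/2-(|s|-3\sqrt k)_+^2}\,ds\le e^{ck}.
\]
With Markov's inequality for $p_0$, this gives $\norm{N-p_0}_{C^j}=O_j(e^{ck})$ for each $j$, where $c$ does not depend on $j$. Apply $\norm\varphi_{C^2}\lesssim\norm\varphi_{C^0}^{1-2/j}\norm\varphi_{C^j}^{2/j}$ with a fixed large $j$. It yields $\norm{N-p_0}_{C^2}\lesssim e^{-k/6}$.
\end{proof}

A constant residual can be absorbed by the outflow layer, or by a layer that the test functions do not see.

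\begin{lemma}[\textbf{Layer corrector}]\label{lem:layer}
Let $\kappa\in[1,\infty]$ and $\mu=\min\{\kappa,1/h\}\to\infty$. There are uniformly bounded functions $y\in\cH_1$ with
\[
\norm y_{\cH_1}\le\exp(c\mu^{2/5}\log^{4/5}\mu),\qquad\norm{T(y'-\kappa^{-1}y''-1)}\to0 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:poly}, it suffices to obtain the last property with uniformly bounded polynomials $p$ that vanish at $0$ and $1$ and have degree $O(\sqrt\mu\log\mu)$.

Suppose $\mu=1/h$. Let $\mathcal T_\nu$ be the Chebyshev polynomial of degree $\nu=\lceil2h^{-1/2}\log(1/h)\rceil$. The function $\mathcal T_\nu\bigl((1+h-2x)/(1-h)\bigr)^2$ is at most one on $[h,1]$. On $[0,h/2]$ it is at least $\cosh^2(\nu\sqrt h)\ge h^{-4}/4$. Normalize it to a polynomial $\varrho\ge0$ with $\int_0^1\varrho=1$. On $[h,1]$ we have $\varrho\le8h^3$, and $|\varrho'|\lesssim\nu^2h^3\to0$ by Markov's inequality. Take $p(x)=x-\int_0^x\varrho$. Then $|p|\le1$ and $p'-\kappa^{-1}p''-1=\kappa^{-1}\varrho'-\varrho$. All test functions are supported in $[h,1]$, which settles this case.

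Suppose $\mu=\kappa$. The function $p_*(x)=x-(e^{\kappa x}-1)/(e^\kappa-1)$ vanishes at both ends and solves $p_*'-\kappa^{-1}p_*''=1$. It is bounded by an absolute constant on the ellipse $|z|+|z-1|\le\cosh\kappa^{-1/2}$, where $\Real z\le1+1/\kappa$. Its Chebyshev coefficients on $[0,1]$ are therefore $O(e^{-j/\sqrt\kappa})$. Truncation at $\nu=\lceil3\sqrt\kappa\log\kappa\rceil$ leaves a $C^2$ error of order $\sum_{j>\nu}j^4e^{-j/\sqrt\kappa}\to0$. An affine correction tending to zero restores the boundary values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
In Step~5 of the proof of Theorem~\ref{thm:main}, the bound on $bh^k$ served only to bound $\norm{bBx}$ in \eqref{eq:key}. If $\log b\le c_1h^{-2/5}$, this follows from \eqref{eq:sampling2}. The limit is then $L(\lambda)$.

On an interval the first integrals are the constants $\phi\in\R^m$. Take $y$ from Lemma~\ref{lem:layer} with $\kappa=\infty$, and insert $x=(b^{-1}y\phi,0)$ in \eqref{eq:M}. This gives
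\[
\ip{M\phi}{\phi}\le|\phi|^2\bigl(\norm{T(y'-1)}^2+\lambda b^{-2}\norm y_{\cH_1}^2\bigr).
\]
In the second regime this tends to zero if $c_2$ is large. Theorem~\ref{thm:main}(ii) concludes.
\end{proof}

\section{The consequences: optimization}\label{sec:optim}

\subsection{The training plateau}

We consider the steady problem with a fixed source $f\in L^2(\Omega)^n$. We assume that $V$ has dense range, which holds on the cube by Lemma~\ref{lem:net}. Linearized training minimizes
\[
\cJ(u)=\tfrac12w^2\norm{T\rho_C}^2+\tfrac12\norm{T\rho_D}^2,\qquad\rho=\cA_bu-f,
\]
over $\cH$. We start from $u=0$. This amounts to subtracting the initial output from the network, which does not change its kernel. Let $u(t)$ be the gradient flow at time $t$, or the $j$-th gradient descent iterate with step $\eta\le1/\lambda_{\max}(G)$ and $t=j\eta$. In both cases the loss is nonincreasing, and
\begin{equation}\label{eq:descent}
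\cJ(u(t))+\frac{\norm{u(t)-z}_\cH^2}{2t}\le\cJ(z)+\frac{\norm z_\cH^2}{2t},\qquad z\in\cH .
\end{equation}
For the flow, integrate the convexity inequality $\frac{d}{dt}\norm{u-z}_\cH^2\le2(\cJ(z)-\cJ(u))$. For the descent, sum its standard analogue
\[
\norm{u^{j+1}-z}_\cH^2-\norm{u^j-z}_\cH^2\le2\eta\bigl(\cJ(z)-\cJ(u^{j+1})\bigr).
\]

The exact solutions are bounded in $H_0^1$ by coercivity, and their weak limits as $b\to\infty$ satisfy $\partial_\beta u_C=0$. They therefore converge in $L^2$ to $(0,u_D^\infty)$, where $u_D^\infty=S_{DD}^{-1}f_D$. Define
\[
\zeta=P_0(H_{CD}u_D^\infty-f_C),\qquad Y=P_0H_{CD}S_{DD}^{-1}.
\]

\begin{theorem}[\textbf{Training plateau}]\label{thm:plateau}
Let $w=1$ and fix any $k$. Let $b,t\to\infty$ with $b\le h^{-k}$ and $t\le b^k$. Then
\[
\cJ(u(t))\to\cJ^\dagger=\tfrac12\ip{(I+YY^*)^{-1}\zeta}{\zeta},
\]
and $u(t)\to(0,u_D^\dagger)$ in $H^1(\Omega)^n$, where
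\[
u_D^\dagger=u_D^\infty-S_{DD}^{-1}(I+Y^*Y)^{-1}Y^*\zeta .
\]
In particular, $\cJ^\dagger>0$ if and only if $\zeta\ne0$, and $u_D^\dagger\ne u_D^\infty$ if and only if $H_{DC}\zeta\ne0$.
\end{theorem}

\begin{proof}
\emph{Step 1.} Write $u=u(t)$. Taking $z=0$ in \eqref{eq:descent} gives $\norm u_\cH\le\sqrt t\norm f$ and $\norm{T\cA_bu}\le2\norm f$. By \eqref{eq:sampling} at a fixed large order $j$,
\[
\norm{\cA_bu}\lesssim1+h^jb\sqrt t\lesssim1 .
\]
So $\rho$ is bounded in $L^2$, and $u$ is bounded in $H^1$ by coercivity. The convective equations then give
\begin{equation}\label{eq:conv}
b\norm{Bu}\lesssim1+\norm{u_C}_{H^2}.
\end{equation}
For a fixed large $j$, Sobolev interpolation gives
\begin{equation}\label{eq:interp}
\norm{u_C}_{H^2}\lesssim b^{1/2}\norm{u_C}+b^{-(j-2)/4}\norm{u_C}_{H^j}=b^{1/2}\norm{u_C}+o(1).
\end{equation}
By \eqref{eq:B}, \eqref{eq:conv} and \eqref{eq:interp}, $u_C\to0$ in $H^2$.

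\emph{Step 2.} Set $\Phi(e)=\frac12\norm e^2+\frac12\norm{\zeta+Ye}^2$ for $e\in L^2(\Omega)^{n-m}$. Its minimum is $\cJ^\dagger$, attained only at $e^\dagger=-(I+Y^*Y)^{-1}Y^*\zeta$. Pass to a subsequence along which $\rho\rightharpoonup\bar\rho$. The diffusive equations read
\begin{equation}\label{eq:uD}
u_D=u_D^\infty+S_{DD}^{-1}(\rho_D-H_{DC}u_C).
\end{equation}
Since $S_{DD}^{-1}:L^2\to H_0^1$ is compact, $u_D\to u_D^\infty+S_{DD}^{-1}\bar\rho_D$ in $H^1$. Now apply $P_0$ to the convective equations. As $P_0Bu=0$, Step~1 gives $P_0\bar\rho_C=\zeta+Y\bar\rho_D$. Moreover $T^*T\rho\rightharpoonup\bar\rho$ and $\norm{T^*}\le1$, so that
\[
\liminf\cJ(u)\ge\tfrac12\norm{\bar\rho}^2\ge\Phi(\bar\rho_D).
\]

\emph{Step 3.} Fix $z_\sharp\in\cH_\sharp$ and $x_0\in\cH$, and take $z=z_\sharp+x_0/b$ in \eqref{eq:descent}. Since $t\to\infty$,
\[
\limsup\cJ(u)\le\tfrac12\norm{Uz_\sharp+Bx_0-f_C}^2+\tfrac12\norm{Vz_\sharp-f_D}^2 .
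\]
By \eqref{eq:B}, the infimum over $x_0$ is $\Phi(Vz_\sharp-f_D)$. As $V$ has dense range, the infimum over $z_\sharp$ is $\cJ^\dagger$. Comparison with Step~2 gives $\bar\rho_D=e^\dagger$ and both limits, independently of the subsequence. The last statement follows from $Y^*\zeta=S_{DD}^{-1}H_{DC}\zeta$.
\end{proof}

\begin{remark}
Consider a heated fluid coupled to a wall on $(0,1)$,
\[
-\varepsilon_1u_1''+bu_1'+u_1-u_2=1,\qquad-\varepsilon_2u_2''+u_2-u_1=0 .
\]
The exact wall temperature is nonnegative and tends to zero. Let $\varphi=S_{DD}^{-1}1$, so that $0<\varphi<1$ in $(0,1)$. Here $\zeta=-1$ and $Y^*\zeta=\varphi$. Hence
\[
\cJ^\dagger=\frac1{2(1+\norm\varphi^2)}>\frac14,\qquad u_2^\dagger=-\frac{S_{DD}^{-1}\varphi}{1+\norm\varphi^2}<0 .
\]
Training removes less than half of the initial loss and predicts a negative wall temperature. The manufactured solutions of \cite{KB} do not depend on $b$ and have no boundary layer, so they do not test this effect.
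\end{remark}

\subsection{Cost of leaving the plateau}

\begin{theorem}[\textbf{Escape time}]\label{thm:escape}
In the setting of Section~\ref{sec:onset}, let $b,t\to\infty$ with $b\le h^{-k}$ for a fixed $k$, and set $\mu=\min\{b,1/h\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\log t=o(\mu^{2/5})$, the conclusions of Theorem~\ref{thm:plateau} hold.
\item There is $c_3>0$ such that $\cJ(u(t))\to0$ if $\log t\ge c_3\mu^{2/5}\log^{4/5}\mu$.
\end{enumerate}
In particular, let $bh$ be fixed, $\zeta\ne0$ and $\eta=1/\lambda_{\max}(G)$. The number of iterations needed to bring the loss below any fixed level in $(0,\cJ^\dagger)$ is $\exp(b^{2/5+o(1)})$.
\end{theorem}

\begin{proof}
(i) Only Step~1 of the preceding proof used $t\le b^k$. Since $[\cA_bu]\lesssim b\sqrt t$ componentwise, \eqref{eq:sampling2} shows that $\rho$ is still bounded. So \eqref{eq:conv} holds. Apply \eqref{eq:markov} to $u_C'$ with the integer $\lceil\log t\rceil$. With \eqref{eq:B} and \eqref{eq:conv}, this gives
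\[
\norm{u_C}_{H^2}\lesssim\frac{(\log t)^{5/2}}b\bigl(1+\norm{u_C}_{H^2}\bigr)+t^{-1/2}.
\]
Hence $u_C\to0$ in $H^2$, and Steps~2 and~3 apply unchanged.

(ii) For $i\in C$, take $y_i$ from Lemma~\ref{lem:layer} with $\kappa=b/\varepsilon_i$. Fix $z_\sharp\in\cH_\sharp$, $x_0\in\cH$ and $\phi\in\R^m$. With $(e_i)$ the canonical basis of $\R^n$, set
\[
z=z_\sharp+b^{-1}\Bigl(x_0+\sum_{i\in C}\phi_iy_ie_i\Bigr).
\]
For $c_3$ large, $\norm z_\cH^2/t\to0$. Thus \eqref{eq:descent} gives
\[
\limsup\cJ(u(t))\le\tfrac12\norm{Uz_\sharp+Bx_0+\phi-f_C}^2+\tfrac12\norm{Vz_\sharp-f_D}^2 .
\]
Both $\range V$ and $\range B+\R^m$ are dense, so the right-hand side can be made arbitrarily small.

The iteration count follows from (i), (ii), the monotonicity of the loss, and $\lambda_{\max}(G)\sim b^2\norm B^2$.
\end{proof}

The $\Pe^2$ law of \cite[Proposition~5.1]{KB} is therefore not uniform under refinement of the test mesh. At fixed cell Péclet number, no power of $\Pe$ bounds the cost.

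\subsection{Selective weighting}

A weight $w$ proportional to $1/b$ is proposed in \cite{KB} to bound the condition number at one frequency. It also corrects the limit of training, in every dimension.

\begin{proposition}[\textbf{Removal of the plateau}]\label{prop:weight}
Let $b,t\to\infty$ with $b\le h^{-k}$ and $t\le b^k$. If $w\to0$ and $\liminf wb>0$, then $\cJ(u(t))\to0$, $u_C(t)\rightharpoonup0$ in $L^2$, and $u_D(t)\to u_D^\infty$ in $H^1$.
\end{proposition}

\begin{proof}
For fixed $z\in\cH_\sharp$, we have $2\cJ(z)\le w^2\norm{Uz-f_C}^2+\norm{Vz-f_D}^2$. So \eqref{eq:descent} and the density of $\range V$ give $\cJ(u)\to0$. As before, $\norm u_\cH\le\sqrt t\norm f$, and \eqref{eq:sampling} shows that $w\rho_C$ and $\rho_D$ are bounded. Their images under $T$ tend to zero, so they tend to zero weakly. Now
\[
Bu=(wb)^{-1}w\rho_C-b^{-1}(S_Cu-f_C),
\]
and \eqref{eq:interp} and \eqref{eq:uD} give $\norm{S_Cu-f_C}\lesssim1+b^{1/2}\norm{u_C}$. By \eqref{eq:B}, $u_C$ is bounded in $L^2$, and hence $Bu\rightharpoonup0$. Integration along streamlines is bounded on $L^2$, so $u_C\rightharpoonup0$. The convergence of $u_D$ follows from \eqref{eq:uD} by compactness.
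\end{proof}

\section{Conclusion}

\emph{Mechanism (Q1).} Screening can be described without a frequency model, along every joint limit of the mesh and the convection. The double screening limit holds exactly when the network can absorb the streamline averages of the coupling at vanishing cost. For the unweighted loss with $b$ polynomial in $1/h$, it cannot, and the limit is \eqref{eq:triple}.

\emph{Onset (Q2).} For one hidden $\tanh$ layer on an interval, the two regimes meet at $\log b=h^{-2/5+o(1)}$.

\emph{Optimization (Q3).} In the triple screening regime, linearized training stays on an explicit plateau for a superpolynomial time, whose exponent we determined on the interval. Selective weighting removes the plateau.

Some points remain open. The joint limits come without a rate of convergence. At zero shift, Corollary~\ref{cor:zero}(ii) excludes double screening but gives only an upper bound for the limit. The exponent $2/5$ is proved for one hidden layer in dimension one, and training with an evolving kernel is not covered.

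\end{document}
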